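# Which Missing Combinations Matter: A Trichotomy for Input Removal under Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Which rules on a system's admitted states make it hard to choose the inputs worth keeping? We take the states to be the solutions of constraints from a fixed finite language over a finite alphabet. An arbitrary circuit specifies the required response. We determine for which languages choosing sufficient inputs within a budget is $\Sigma_2^P$-complete, assuming the polynomial hierarchy does not collapse.

If the language has a near-unanimity polymorphism, a table of $O(n)$ states has exactly the same sufficient sets as the whole domain on $n$ inputs. The table is computable in deterministic polynomial time with an NP oracle. If the language has few subpowers, as linear equations do, a zero-error algorithm with an NP oracle finds a smallest sufficient set in expected polynomial time. It also produces a record of $O(n^3)$ bits that answers every later removal query in polynomial time. For every other language the budget problem is $\Sigma_2^P$-complete, even with two actions, and remains hard to approximate within a fixed power of $n$.

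The boundaries for tables and records are unconditional. Without near-unanimity, some responses defeat every polynomial-size table. Without few subpowers, responses of unrestricted circuit size admit no records of size polynomial in $n$.

## 1 Introduction

Suppose a pumping station reports many readings, and its operator wants to retire as many sensors as possible without changing any control decision. Not every combination of readings can occur. A high-water switch is on only if the low-water switch is on. A checksum bit equals the parity of two others. Two gauges agree whenever the valve between them is open.

Each rule removes combinations, and each kind of rule has a polynomial-time satisfiability test. Their effects on sensor selection are nevertheless different.

**The two known endpoints.** Simas (2026) studies when retained inputs determine a system's complete optimal-action set. On a full Boolean product there is one least sufficient set, and the budget query is coNP-complete (Proposition 2.11 and Theorem 6.6 there). When a circuit defines the admitted states, the query is $\Sigma_2^P$-complete (Theorem 6.7). Those results leave open which restrictions cause the jump. The distinction matters to an auditor with a SAT solver: a $\Sigma_2^P$-complete choice cannot be made with polynomially many solver calls unless the polynomial hierarchy collapses.

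**Ordering rules leave a small table.** Under rules like the first one, linearly many well-chosen states expose every failed deletion. The audit of an exponentially large domain becomes the audit of an explicit table.

**Checksums leave a small record.** Under parity rules, even exponentially many test states can understate the number of inputs needed. An auditor who collects counterexamples one at a time may never finish in polynomial time. Yet polynomially many solver calls suffice in expectation. The failures can be described by permutation groups, and the solver can recover their generators.

**Conditional links restore the full difficulty.** Rules like the valve interlock make the budget query $\Sigma_2^P$-complete.

We prove that these three behaviors exhaust all finite constraint languages over all finite alphabets. No structure is required of the response circuit.

**Reading route.** Section 2 fixes the model and states the imported algebra. Section 3 gives the theorems and compares them with earlier work. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 collects the classification and specializes it to Boolean inputs.

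## 2 States Defined by Local Rules

### 2.1 The Audit

Fix a finite alphabet $D$ with $|D|\ge2$ and a finite set $\Gamma$ of relations on $D$, called the *language*. Constants in asymptotic bounds may depend on $\Gamma$ and $D$.

An instance lists $n$ variables, a conjunction of constraints $R(x_{i_1},\ldots,x_{i_r})$ with $R\in\Gamma$, an action list, and a utility circuit. The solutions form the state set $S\subseteq D^n$. The response $f(s)$ is the complete optimal-action set at $s$, which is computable in polynomial time. Any Boolean response is realized with two actions by giving action $f(s)$ utility one and the other action utility zero.

**Definition 2.1 (Sufficiency on a Table).** A pair of states is *conflicting* if its responses differ. A set $I\subseteq[n]$ is *sufficient on* $X\subseteq S$ if no conflicting pair in $X$ agrees on $I$. Write $\kappa(X)$ for the least size of such a set. Sufficiency without qualification refers to $S$.

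The problem $\mathrm{Budget}(\Gamma)$ asks whether $\kappa(S)\le k$. Guessing $I$ and checking all pairs places it in $\Sigma_2^P$.

**Definition 2.2 (Audit Record).** An *audit record* for an instance is a string from which a fixed polynomial-time algorithm decides whether any given $I$ is sufficient. That algorithm has access to neither the utility circuit nor an oracle.

### 2.2 Three Kinds of Language

The coordinatewise majority of three states satisfying ordering rules satisfies them too. The coordinatewise sum of three states satisfying parity rules does the same. Such operations distinguish the three cases.

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. A *subpower* is a nonempty subset of some $D^m$ closed under all polymorphisms. A *congruence* of a subpower is an equivalence relation on it that the polymorphisms preserve. The congruences form a lattice, with intersection $\wedge$ and generated equivalence $\vee$. We write $\alpha\prec\beta$, and call the pair a *cover*, if $\alpha<\beta$ and no congruence lies strictly between them.

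**Definition 2.3 (Modular and Distributive Languages).** The language $\Gamma$ is *modular*, respectively *distributive*, if the congruence lattice of every subpower is modular, respectively distributive.

Every distributive language is modular. A finite language is distributive exactly when it has a near-unanimity polymorphism: an operation of arity at least three that returns $x$ whenever all but at most one of its arguments equal $x$ (Barto 2013). It is modular exactly when it has *few subpowers*, meaning at most $2^{m^{O(1)}}$ subpowers in $D^m$ (Berman et al. 2010; Barto 2018). These equivalences give familiar names to the classes. The proofs use Definition 2.3.

### 2.3 Imported Facts

**Fact A (Geiger 1968; Bodnarchuk et al. 1969).** Every subpower is defined by a conjunction of $\Gamma$-constraints and equalities, with existentially quantified auxiliary variables.

In our constructions the auxiliary variables become ordinary inputs, which the auditor may select. Equalities can be removed by merging variables. A set of old variables is then sufficient exactly when its image is, and no $\kappa(X)$ changes. We therefore use equalities freely.

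**Fact B (Day 1969; Jónsson 1967).** A modular language has *Day terms*, and a distributive language has *Jónsson terms*. These are finitely many polymorphisms whose identities force modularity, respectively distributivity, of the congruence lattice of any algebra possessing them. If $\Gamma$ is not modular, some subpower $P$ has congruences $\alpha,\beta,\gamma$ and elements $a,b,c,d$ with

$$\beta\wedge\gamma\le\alpha\le\beta,\qquad a\mathrel\gamma b\mathrel\alpha c\mathrel\gamma d,\qquad (a,d)\in\beta\setminus\alpha. \tag{1}$$

Here $P$ is the free algebra on $a,b,c,d$. The congruence $\gamma$ is generated by $(a,b)$ and $(c,d)$, the congruence $\beta$ by $(a,d)$ and $(b,c)$, and $\alpha$ by $(b,c)$ together with $\beta\wedge\gamma$.

A *unary polynomial* of an algebra is a map built from one variable, constants, and the algebra's operations. An equivalence relation is a congruence exactly when all unary polynomials preserve it. A unary polynomial $\tau$ *collapses* $\alpha\prec\beta$ if it sends every pair of $\beta$ into $\alpha$. A *minimal set* for the cover is an inclusion-minimal range of a noncollapsing unary polynomial. By definition, it contains a pair in $\beta\setminus\alpha$.

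**Fact C (Hobby and McKenzie 1988, Theorems 2.8, 2.11, 8.5, 8.6 and Lemmas 4.17, 4.20).** Let $U$ be a minimal set for a cover in a finite algebra with Day terms. Then $U$ is the range of a unary polynomial $e$ with $e\circ e=e$. Either $|U|=2$, or the unary polynomials that permute $U$ act transitively on it. If the algebra has Jónsson terms, then $|U|=2$.

**Fact D (Freese and McKenzie 1987, Chapter 5).** If $\Gamma$ is modular but not distributive, there are a subpower $P$, congruences $\alpha<\beta$, and a ternary polymorphism $p$ with two properties. Each $\beta$-class, taken modulo $\alpha$, is an abelian group in which $p(x,y,z)=x-y+z$, and any element may be chosen as zero. Also, the following relation is a subpower:

$$R_+=\{(x,y,z,w)\in P^4: x\mathrel\beta y\mathrel\beta z,\ \ w\mathrel\alpha p(x,y,z)\}.$$

Here $\alpha$ and $\beta$ are the bottom and top of a diamond sublattice. The congruence $\beta/\alpha$ is therefore abelian, and $p$ is a difference term.

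**Fact E (Sims's algorithm; Furst, Hopcroft and Luks 1980).** Given generators of a permutation group, one can test membership and compute generators of any pointwise stabilizer in polynomial time.

## 3 What Decides the Cost of Choosing Inputs

### 3.1 The Two Boundaries

**Theorem 3.1 (Modularity Decides Whether Solver Calls Suffice).** Let $\Gamma$ be a fixed finite language over a finite alphabet $D$.

1. If $\Gamma$ is distributive, a deterministic polynomial-time algorithm with an NP oracle computes a table of at most $|D|^2n$ states having exactly the same sufficient sets as $S$. It also computes a smallest sufficient set.
2. If $\Gamma$ is modular, a zero-error algorithm with an NP oracle computes an audit record of $O(n^3)$ bits and a smallest sufficient set, in expected polynomial time. Thus $\mathrm{Budget}(\Gamma)\in\mathsf{ZPP}^{\mathsf{NP}}$.
3. If $\Gamma$ is not modular, $\mathrm{Budget}(\Gamma)$ is $\Sigma_2^P$-complete under many-one reductions. For some $\varepsilon>0$, approximating $\kappa(S)$ within $n^\varepsilon$ is $\Sigma_2^P$-hard. Both lower bounds hold with two actions.

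Since $\mathsf{ZPP}^{\mathsf{NP}}\subseteq\Sigma_2^P\cap\Pi_2^P$, the problem is $\Sigma_2^P$-complete exactly for the nonmodular languages, unless the polynomial hierarchy collapses to $\mathsf{ZPP}^{\mathsf{NP}}$. The next theorem needs no complexity assumption.

**Theorem 3.2 (The Limits of Tables and Records).** Let $\Gamma$ be as above.

1. If $\Gamma$ is not distributive, there are $\delta>0$ and two-action instances of size polynomial in $n$, for arbitrarily large $n$, with $\kappa(S)>0$ and
$$\kappa(X)\le\kappa(S)/2\qquad\text{for every }X\subseteq S\text{ with }|X|\le2^{\delta n^{1/3}}.$$
2. Suppose $\Gamma$ is modular but not distributive, and utility circuits may contain oracle gates. For some oracle $O$, the budget problem is outside $\mathsf P^{\mathsf{NP}^O}$.
3. If $\Gamma$ is not modular, every scheme of audit records needs $2^{\Omega(\sqrt n)}$ bits on some two-action instances, for arbitrarily large $n$. This item places no bound on the size of their circuits.

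Item 1 applies to the usual counterexample loop, which repeatedly selects a smallest set separating the known conflicts and asks for another conflict. For every nondistributive language, that loop can require $2^{\Omega(n^{1/3})}$ rounds, however the conflicts are chosen. Item 2 shows that no relativizing argument removes the randomness from Theorem 3.1(2).

### 3.2 Relation to Existing Results

The closest results are the two endpoints in Simas (2026). The product case also appears in Bassan, Amir and Katz (2024). Lang and Marquis (2008) study sets of variables that define another variable in a propositional theory. Gorji and Rubin (2022) explain one prediction under domain constraints. Böhler et al. (2012) classify circuit audits by the permitted gates. Here the circuit is arbitrary and the classification concerns the rules defining its domain.

Modularity is an established boundary for other questions about constraints. Idziak et al. (2010) use few subpowers for satisfiability and learning. Their compact representations already give short descriptions of congruences. The additional task here is to find the relevant congruence from an arbitrary circuit. Bova, Chen and Valeriote (2013) use the failure of modularity to prove coNP-hardness of comparing conjunctive formulas. Our reduction starts from the same configuration of Day.

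Three further ideas are borrowed. Coordinatewise maps preserving an instance appear in Maróti's work on constraint satisfaction. Isolating one member of a family by repeated halving appears in Kushilevitz et al. (1996), and halving with an NP oracle in Bshouty et al. (1996). Agrawal and Thierauf (2000) used the latter to show that formula isomorphism is not $\Sigma_2^P$-complete unless the hierarchy collapses. Finally, the covering gap in Lemma 5.1 is due to Umans (1999); we include a short proof of the form we need.

## 4 Algorithms and Audit Records

On a product, one can change a single input and keep the others fixed. Constraints may forbid that move. We replace it with maps that act separately on each coordinate and respect every rule.

### 4.1 Maps That Respect the Rules

Use the NP oracle to check that $S$ is nonempty; otherwise every set is sufficient. Compute $D_i=\{s_i:s\in S\}$ for each $i$.

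Let $M$ consist of the tuples $\tau=(\tau_1,\ldots,\tau_n)$ of maps $\tau_i:D_i\to D_i$ such that, for every constraint $R(x_{i_1},\ldots,x_{i_r})$,

$$(a_1,\ldots,a_r)\in R\cap\prod_jD_{i_j}\quad\Longrightarrow\quad(\tau_{i_1}(a_1),\ldots,\tau_{i_r}(a_r))\in R.$$

A member of $M$ takes $O(n)$ bits to describe, and membership is decidable in polynomial time. Each member maps $S$ into $S$ coordinatewise. The set $M$ contains the identity and the constant map to each state. It is closed under composition and under pointwise application of polymorphisms.

Write $\eta_I$ for agreement on $I$, and $\eta_i$ for $\eta_{\{i\}}$. Define

$$s\mathrel\theta s'\quad\Longleftrightarrow\quad f(\tau s)=f(\tau s')\text{ for every }\tau\in M.$$

Every map in $M$ preserves both $\eta_I$ and $\theta$.

**Lemma 4.1 (One Equivalence Governs Every Deletion).** A set $I$ is sufficient if and only if $\eta_I\subseteq\theta$.

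*Proof.* If $s,s'$ agree on $I$, so do $\tau s,\tau s'$. Sufficiency therefore gives $s\mathrel\theta s'$. For the converse, take $\tau$ to be the identity. ∎

### 4.2 A Few Windows Expose Every Failure

We next shrink the domain as far as possible while keeping two values of one input distinct.

**Definition 4.2 (Window).** For each $i$ and each two-element set $\{a,b\}\subseteq D_i$, choose $e\in M$ with

$$e\circ e=e,\qquad e_i(a)=a,\qquad e_i(b)=b,$$

minimizing $\sum_j|e_j(D_j)|$. The range $U=e(S)$ is the associated *window*.

The identity is a candidate, so the choice is possible. An NP oracle finds a minimizer in polynomial time. There are at most $n\binom{|D|}2$ windows. Writing $U_j=e_j(D_j)$, we have

$$U=S\cap\prod_jU_j, \tag{2}$$

and $U_j$ is the $j$th projection of $U$. A window can still contain exponentially many states.

**Lemma 4.3 (Every Failure Appears in a Simple Window).** Suppose $\Gamma$ is modular and $I$ is insufficient. Then some window $U$ contains a pair in $\eta_I\setminus\theta$ and satisfies one of the following:

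- $|U|=2$;
- the members of $M$ that permute $U$ act transitively on it.

If $\Gamma$ is distributive, the window can be chosen with $|U|=2$.

*Proof.* Make $S$ an algebra whose operations are the Day terms, the Jónsson terms if they exist, and all maps in $M$. By the closure properties above, its unary polynomials are exactly the members of $M$. Thus $\theta$ and all $\eta_I$ are congruences. The congruence lattice is modular by Fact B.

By Lemma 4.1, $\alpha:=\eta_I\wedge\theta$ is strictly below $\eta_I$. Choose $\beta$ with $\alpha\prec\beta\le\eta_I$. We show that some window is a minimal set for this cover.

*First move the cover to one coordinate.* For congruences $\mu,\nu$ and $\tau\in M$,

$$\tau(\mu)\subseteq\mu\wedge\nu\iff\tau(\mu)\subseteq\nu\iff\tau(\mu\vee\nu)\subseteq\nu.$$

Hence the transposed intervals $[\mu\wedge\nu,\mu]$ and $[\nu,\mu\vee\nu]$ are collapsed by the same maps. In a modular lattice they are also isomorphic.

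Put $\zeta_i=\eta_1\wedge\cdots\wedge\eta_i$. Then $\zeta_0$ is the top congruence and $\zeta_n$ is equality. Refine this sequence to a maximal chain. By the Jordan–Hölder theorem for modular lattices, a sequence of transpositions connects $\alpha\prec\beta$ to a cover in that chain. This cover lies in $[\zeta_i,\zeta_{i-1}]$ for some $i$. Since $\zeta_i=\zeta_{i-1}\wedge\eta_i$, joining with $\eta_i$ transposes it to a cover

$$\eta_i\le\alpha'\prec\beta'.$$

The covers $\alpha\prec\beta$ and $\alpha'\prec\beta'$ have the same noncollapsing maps, and hence the same minimal sets.

*Next compare a minimal set with a window.* Let $U^*$ have least cardinality among the ranges of noncollapsing maps. It is a minimal set, so Fact C gives an idempotent $e^*\in M$ with range $U^*$. Choose $u,v\in U^*$ with $(u,v)\in\beta'\setminus\alpha'$. The values $a=u_i$ and $b=v_i$ are distinct because $\eta_i\le\alpha'$. The map $e_i^*$ fixes both.

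Let $e$ define the window for $i$ and $\{a,b\}$. The state $eu$ agrees with $u$ at $i$, and $ev$ agrees with $v$ at $i$. Therefore $eu\mathrel{\alpha'}u$ and $ev\mathrel{\alpha'}v$. It follows that $(eu,ev)\notin\alpha'$, so $e$ is noncollapsing.

Some positive power $e'$ of $e\circ e^*$ is idempotent. Its $i$th component fixes $a$ and $b$, and $e'_j(D_j)\subseteq e_j(D_j)$ for every $j$. The minimizing choice of $e$ forces equality for every $j$. Equation (2), which holds for any idempotent in $M$, gives

$$e(S)=e'(S)\subseteq e(U^*).$$

Thus $|e(S)|\le|U^*|$, and the window $e(S)$ is a minimal set for $\alpha\prec\beta$. It contains a pair in $\beta\setminus\alpha\subseteq\eta_I\setminus\theta$. Fact C supplies the remaining assertions. ∎

**Proof of Theorem 3.1(1).** Use NP queries to identify the windows with exactly two states. For each such window $\{u,v\}$, ask for $\tau\in M$ with $f(\tau u)\ne f(\tau v)$. If one exists, store the conflicting pair $(\tau u,\tau v)$. Let $X$ consist of the stored states, so $|X|\le|D|^2n$.

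If $I$ is insufficient on $S$, Lemma 4.3 supplies a two-state window with $(u,v)\in\eta_I\setminus\theta$. Its stored pair also agrees on $I$, because $\tau$ acts coordinatewise. Hence $I$ is insufficient on $X$. The converse follows from $X\subseteq S$. Finding a smallest sufficient set for the explicit table is an NP optimization problem. ∎

### 4.3 A Large Window Is Described by Two Groups

Fix a window $U=e(S)$ and a state $u\in U$. Define

$$G=\Bigl\{g\in\prod_j\operatorname{Sym}(U_j):g\circ e\in M\Bigr\},\qquad H=\{g\in G:gu\mathrel\theta u\}.$$

The set $G$ contains the identity and is closed under composition, so it is a permutation group on the disjoint union of the $U_j$. It acts on $U$ and preserves the restrictions of $\theta$ and $\eta_I$. Consequently $H$ is a subgroup, and

$$gu\mathrel\theta g'u\iff gH=g'H. \tag{3}$$

Membership in $G$ is decidable in polynomial time, and $\log_2|G|=O(n)$. Membership in $H$ quantifies over all of $M$. Searching directly for its generators would therefore be a second-level problem. The next lemma avoids that search.

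**Lemma 4.4 (One Isolated Coset Reveals the Subgroup).** Generating sets of size $O(n)$ for $G$ and $H$ can be found with zero error in expected polynomial time with an NP oracle.

*Proof.* A *test* is a pair $(\tau,y)$, where $\tau\in M$ and $y$ is a response. An element $g$ passes it if $f(\tau gu)=y$. Maintain a list of tests, initially empty, and let $K$ be the set of elements of $G$ passing all of them. Membership in $K$ takes time polynomial in the instance and the list. By (3), $K$ is a union of left cosets of $H$.

Ask the oracle for $g,g'\in K$ and $\tau\in M$ with

$$f(\tau gu)\ne f(\tau g'u).$$

If they exist, choose one of these two responses by a fair coin, append the corresponding test, and repeat.

The two choices leave disjoint nonempty subsets of $K$. Thus $K$ stays nonempty, and with probability at least $1/2$ it shrinks to at most half its size. The expected number of rounds is at most $2\log_2|G|$. The number of rounds also has an exponentially decreasing tail, so the expected running time is polynomial.

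When the oracle finds no triple, all states $gu$ with $g\in K$ are $\theta$-equivalent. Hence $K=g_0H$ for any $g_0\in K$. Find such a $g_0$. For $h\in G$ we now have

$$h\in H\iff g_0h\in K,$$

which can be checked by evaluating the recorded tests.

For each of $G$ and $H$, repeatedly ask for a member outside the subgroup generated so far. Fact E makes this an NP query. Each answer at least doubles the generated subgroup, so there are $O(n)$ answers. ∎

**Proof of Theorem 3.1(2).** The record contains the conflicting pairs stored for the two-state windows, as in Section 4.2. For every window it also contains the sets $U_j$, the state $u$, and generators of $G$ and $H$. There are $O(n)$ windows, each with $O(n)$ generators of $O(n)$ bits. The total is $O(n^3)$ bits.

Given $I$, accept exactly when no stored pair agrees on $I$ and every window satisfies

$$G_I:=\{g\in G:g_j(u_j)=u_j\text{ for all }j\in I\}\ \subseteq\ H. \tag{4}$$

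The group $G_I$ is a pointwise stabilizer, so Fact E decides (4) in polynomial time.

If $I$ is sufficient, it separates every stored pair. For $g\in G_I$ we also have $(gu,u)\in\eta_I\subseteq\theta$. Thus the record accepts.

If $I$ is insufficient, take the window and pair $(v,v')\in\eta_I\setminus\theta$ from Lemma 4.3. When the window has two states, its stored pair agrees on $I$. Otherwise $G$ is transitive on the window. Indeed, a map $\tau\in M$ permuting $U$ permutes each projection $U_j$, and its restriction lies in $G$ because $\tau\circ e\in M$.

Choose $g_1,g\in G$ with $g_1v=u$ and $gu=g_1v'$. Both $g_1$ and its inverse preserve $\eta_I$ and $\theta$ on $U$. Therefore $(u,gu)\in\eta_I\setminus\theta$, so $g\in G_I\setminus H$. The record rejects.

Sufficiency now has a polynomial-time test, and the NP oracle finds a smallest set that passes it. ∎

The algorithm never computes a polymorphism. Modularity is used only to prove that its windows expose every failure. The final optimization may also assign costs to inputs or forbid selecting some of them.

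## 5 Where the Certificates Fail

### 5.1 A Covering Gap

Let $\varphi_1,\ldots,\varphi_L$ be Boolean circuits on a common input $x$, and put $T(x)=\{\ell:\varphi_\ell(x)=1\}$. A set $J\subseteq[L]$ *covers* $x$ if it meets $T(x)$. When every $T(x)$ is nonempty, write $\rho$ for the least size of a set covering all $x$.

**Lemma 5.1 (Succinct Covering Has a Polynomial Gap; Umans).** Given a sentence $\exists z\,\forall y\,\psi(z,y)$ and a positive integer $\Lambda$ in unary, one can construct such circuits and an integer $k\ge1$ in polynomial time. Every $T(x)$ is nonempty. If the sentence is true then $\rho\le k$, and otherwise $\rho>\Lambda k$.

*Proof.* Let $r=|z|\ge1$ and $B=2\Lambda r$. Choose a prime $Q$ with $Br\le Q\le2Br$. Index the circuits by $[r]\times\mathbb F_Q^2$, set $k=rQ$, and put

$$W_z=\Bigl\{\Bigl(j,u,\sum_{i\le j}z_iu^{i-1}\Bigr):j\in[r],\ u\in\mathbb F_Q\Bigr\}.$$

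Layer $j$ of $W_z$ is the graph of a polynomial determined by the length-$j$ prefix of $z$. Graphs for distinct prefixes share fewer than $r$ points. The union of $B$ such graphs therefore has more than $BQ-B^2r/2\ge\Lambda k$ points.

Thus a set $J$ of at most $\Lambda k$ indices contains fewer than $B$ graphs in each layer. Extending prefixes one bit at a time lists all $z$ with $W_z\subseteq J$ in polynomial time.

Call $x$ *valid* if it encodes such a set $J$ and, for each listed $z$, an assignment $y$ falsifying $\psi(z,y)$. Polynomial length suffices for this encoding. Let $\varphi_\ell(x)=0$ exactly when $x$ is valid and $\ell\in J$. Since $\Lambda k<rQ^2$, every $T(x)$ is nonempty.

If $z$ witnesses the sentence, no valid $x$ has $W_z\subseteq J$. Then $W_z$ covers every $x$. If the sentence is false, every $J$ of size at most $\Lambda k$ extends to a valid $x$, which it fails to cover. ∎

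### 5.2 Every Nonmodular Language Contains a Conditional Link

Suppose $\Gamma$ is not modular. Take $P\subseteq D^m$ and the configuration (1), and define the subpower $E=\alpha\circ\gamma\circ\alpha$. As a binary relation on $P$ it is reflexive and symmetric. It satisfies

$$(a,b),(d,b)\in E,\qquad E\cap\beta\subseteq\alpha. \tag{5}$$

The two pairs come directly from (1). For the inclusion, suppose $q\mathrel\alpha v\mathrel\gamma v'\mathrel\alpha q'$ and $q\mathrel\beta q'$. Then $(v,v')\in\beta\wedge\gamma\le\alpha$, so $q\mathrel\alpha q'$.

This relation behaves like the valve interlock. Two linked readings in the $\beta$-class of $a$ must agree modulo $\alpha$. A reading equal to $b$ is compatible with both $a$ and $d$.

**Construction.** Take circuits with every $T(x)$ nonempty, and a number $t\ge1$ of copies. A *block* is a tuple of $m$ variables. The *public* variables are:

- $|x|$ unconstrained variables encoding $x$;
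- $t$ unconstrained variables encoding an index $h\in[t]$;
- one gate block $g_\ell$ for each $\ell\in[L]$.

Both decodings are fixed, total, surjective, and polynomial-time. Add a block $q_{j,\ell}$ for each copy $j\in[t]$ and index $\ell\in[L]$. Impose

$$g_\ell\mathrel\beta q_{j,\ell},\qquad q_{j,\ell}\mathrel E q_{j,\ell'}\quad(\ell<\ell').$$

Express each constraint by Fact A with fresh auxiliary variables. Say that the variables of $q_{j,\ell}$ belong to copy $j$ and are *attached* to $\ell$. An auxiliary variable belongs to the copy of its constraint and is attached to the one or two indices occurring there.

At a state encoding $x$ and $h$, let $\ell_0=\min T(x)$. The response is one exactly when

$$g_\ell=a\ \text{ for all }\ell\in T(x),\qquad\text{and}\qquad q_{h,\ell_0}\mathrel\alpha a.$$

**Lemma 5.2 (Sufficient Inputs Correspond to Covers).**

1. Suppose $J$ covers the $x$-value of every state in $X\subseteq S$. Then the public variables, together with all blocks $q_{j,\ell}$ with $\ell\in J$, are sufficient on $X$.
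2. For every $x$ and $h$, some conflicting pair differs only on variables of copy $h$ attached to an index in $T(x)$.

*Proof.* The public variables determine $x$, $h$, and whether the gate condition holds. If it fails, the response is zero. If it holds, choose $\ell\in J\cap T(x)$. The blocks $q_{h,\ell}$ and $q_{h,\ell_0}$ are $E$-related, and both are $\beta$-related to $a$. By (5) they are $\alpha$-related. The retained block therefore determines the response.

For item 2, fix an encoding of $x$ and $h$. Set $g_\ell=a$ for $\ell\in T(x)$ and $g_\ell=b$ otherwise. In the first state put $q_{j,\ell}=g_\ell$ throughout. In the second, change $q_{h,\ell}$ to $d$ for every $\ell\in T(x)$.

Both assignments satisfy the block constraints by (1) and (5). Choose the auxiliary values of each constraint as a fixed function of its arguments. The resulting states differ only where claimed. Their responses are one and zero, since $(a,d)\notin\alpha$. ∎

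Now set $t=|x|+mL$, so that there are $2t$ public variables. For any nonempty $J$ covering the $x$-values in $X$,

$$\kappa(X)\le(m+2)t|J|,\qquad\text{while}\qquad\kappa(S)\ge t\rho/2. \tag{6}$$

The first inequality counts the variables in item 1. For the second, item 2 says that the indices attached to the selected variables of each copy must cover every $x$. A variable has at most two indices, so each copy contributes at least $\rho/2$ variables.

**Proof of Theorem 3.1(3).** Apply the construction to Lemma 5.1. A true sentence gives $\kappa(S)\le(m+2)tk$. A false sentence gives $\kappa(S)>\Lambda tk/2$.

Take $\Lambda=|\psi|+4(m+2)^2$. The ratio between these bounds is at least $\sqrt\Lambda$. The whole instance has size polynomial in $\Lambda$, so the ratio is at least $n^\varepsilon$ for a fixed $\varepsilon>0$. The budget $(m+2)tk$ gives the many-one reduction. ∎

**Proof of Theorem 3.2(1) for nonmodular languages.** Let $L$ be even and $x\in\{0,1\}^L$. Let $T(x)$ be the support of $x$ if it has size $L/2$, and $[L]$ otherwise. Then $\rho=L/2+1$, so (6) gives $\kappa(S)\ge tL/4$.

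In any collection of $x$-values, some index covers at least half. Repeating this choice covers a nonempty table $X$ with at most $\log_2|X|+1$ indices. Hence

$$\kappa(X)\le(m+2)t(\log_2|X|+1).$$

This is at most $\kappa(S)/2$ when $\log_2|X|+1\le L/(8m+16)$. The instance has size polynomial in $L$, and $L\le n=O(L^3)$. ∎

**Proof of Theorem 3.2(3).** Use the same sets $T(x)$ with one copy, so $n=O(L^2)$. For each family $\mathcal F$ of $L/2$-subsets of $[L]$, modify the response to be zero unless $T(x)\in\mathcal F$. The domain does not depend on $\mathcal F$.

For $|T|=L/2$, let $I_T$ contain the public variables and the blocks $q_{1,\ell}$ with $\ell\notin T$. If $T\in\mathcal F$, the pair in Lemma 5.2(2) refutes $I_T$. If $T\notin\mathcal F$, the complement of $T$ meets every member of $\mathcal F$. Since $x$ is public, Lemma 5.2(1) then makes $I_T$ sufficient.

An audit record therefore determines $\mathcal F$. There are $2^{\binom L{L/2}}$ families, so some record has $2^{\Omega(\sqrt n)}$ bits. ∎

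### 5.3 Every Intermediate Language Contains Checksums

Suppose $\Gamma$ is modular but not distributive, and take the data of Fact D. Choose $o^*\in P$ whose $\beta$-class contains at least two $\alpha$-classes. Let $Z$ be the resulting abelian group, with zero $o^*/\alpha$.

For $T\subseteq[r]$, write $\lambda_T(v)=\sum_{i\in T}v_i$ on $Z^r$. A uniformly random $T$ gives a nonzero sum on any fixed nonzero vector with probability at least $1/2$. By Hoeffding's inequality and a union bound, there are $N=O(r)$ sets $T_1,\ldots,T_N$ such that every nonzero vector has at least $N/4$ nonzero sums.

For any collection of pairs of distinct vectors, one of these sums therefore separates at least a quarter of the pairs. Repeating the choice gives the following property.

$$\text{Any }V\subseteq Z^r\text{ with }|V|\ge2\text{ is separated by }O(\log|V|)\text{ of the sums.} \tag{7}$$

**Construction.** Introduce blocks $o,v_1,\ldots,v_r$ with $v_i\mathrel\beta o$. For each $T_\ell$, build a chain of partial sums starting at $o$. To add $v_i$ to the current block $w$, introduce $w'$ with $R_+(w,o,v_i,w')$. Call the last block $w_\ell$. Fact A turns this into a $\Gamma$-instance with $O(r^2)$ variables.

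A state $s$ with $o=o^*$ determines a vector $v(s)=(v_i/\alpha)_i\in Z^r$, and then $w_\ell/\alpha=\lambda_{T_\ell}(v(s))$. Every vector occurs. Fix one state $s(v)$ realizing each vector $v$.

**Proof of Theorem 3.2(1) for the remaining languages.** Encode vectors injectively by $O(r)$ bits. Add $O(\log r)$ unconstrained variables naming a bit position. The response is that bit of $v(s)$ when $o=o^*$, and zero otherwise.

For $v\ne v'$, extend $s(v)$ and $s(v')$ by the same position at which their encodings differ. This gives a conflicting pair. A sufficient set must therefore distinguish all the states $s(v)$, and so

$$\kappa(S)\ge r/\log_2|D|.$$

On a table $X$, it suffices to retain $o$, the position variables, and blocks $w_\ell$ separating the vectors that occur. By (7), $\kappa(X)=O(\log r+\log(1+|X|))$. For small enough $\delta'>0$ and large $r$, this is at most $\kappa(S)/2$ whenever $|X|\le2^{\delta'r}$. Since $n=O(r^2)$, the claim follows. ∎

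**Proof of Theorem 3.2(2).** Omit the position variables. Let the response be $F(v(s))$ when $o=o^*$ and zero otherwise, where the oracle supplies $F:Z^r\to\{0,1\}$. Set

$$k=\lfloor r/(2\log_2|D|)\rfloor.$$

For large $r$, any assignment of polynomially many values of $F$ extends to both a yes-instance and a no-instance.

For a yes-instance, separate the assigned vectors by $O(\log r)$ sums using (7), and extend $F$ as a function of those sums. Retaining their blocks and $o$ costs $O(\log r)\le k$ variables.

For a no-instance, count the alternatives. If $I$ is sufficient and $|I|\le k$, then $F(v)$ is a function of $s(v)_I$, which takes at most $2^{r/2}$ values. At most $2^n2^{2^{r/2}}$ functions therefore give yes-instances. The partial assignment has at least $2^{2^r-\operatorname{poly}(r)}$ extensions, which is more.

Now diagonalize in the manner of Baker, Gill and Solovay (1975). Enumerate the deterministic polynomial-time machines querying the canonical $\mathsf{NP}^O$-complete set. At each stage only finitely many oracle bits have been fixed. Choose a large $r$ for which the bits encoding $F$ are untouched, and run the next machine on the instance above.

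If a query has an accepting path under some extension of the current oracle, fix the bits read on that path and answer yes. Otherwise answer no. These answers remain correct under all further extensions, and the run fixes only polynomially many bits. Complete $F$ so that the machine's verdict is wrong. Any oracle extending all the stages defeats every machine. ∎

## 6 The Classification in Full

The table collects the results. Sizes are worst cases over responses, measured in the number of inputs.

| Language | Table with the same sufficient sets | Audit record | Budget query |
|---|---|---|---|
| Distributive (near-unanimity) | $O(n)$ states | $O(n^2)$ bits | in $\mathsf P^{\mathsf{NP}}$ |
| Modular (few subpowers), not distributive | $2^{\Omega(n^{1/3})}$ states needed | $O(n^3)$ bits | in $\mathsf{ZPP}^{\mathsf{NP}}$ |
| Not modular | $2^{\Omega(n^{1/3})}$ states needed | $2^{\Omega(\sqrt n)}$ bits needed | $\Sigma_2^P$-complete |

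In the first row, the stored conflicting pairs alone form the record.

By Post's classification, a Boolean language is modular exactly when it has a near-unanimity polymorphism or is preserved by $x\oplus y\oplus z$. Two-literal clauses belong to the first row, and the relation $x\oplus y=z$ belongs to the second. The Horn rule $x\wedge y\to z$ and the interlock $z\to(x=y)$ each belong to the third. For Boolean inputs, the first row has exactly the complexity of the product case.

**Corollary 6.1 (Boolean Distributive Rules Cost No More Than a Product).** If $|D|=2$ and $\Gamma$ is distributive, then $\mathrm{Budget}(\Gamma)$ is coNP-complete.

*Proof.* Hardness holds without constraints (Simas 2026, Theorem 6.6). For membership, assume $S$ is nonempty, use the algebra from Lemma 4.3, and ignore constant variables. Every remaining $\eta_i$ has two classes and is a maximal proper congruence. Group variables having the same $\eta_i$. Call a group *needed* if its congruence contains $\theta$.

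Distributivity gives

$$\theta\vee\eta_I=\bigwedge_{i\in I}(\theta\vee\eta_i)=\bigwedge\{\eta_i:i\in I,\ \theta\le\eta_i\}.$$

Taking all variables makes the left side $\theta$. Taking one variable from each needed group gives the same meet, so that selection is sufficient by Lemma 4.1.

Let $\mu$ be the congruence of a needed group, and let $I$ consist of all variables outside it. Distributivity makes $\mu\vee\eta_I$ the top congruence. Thus $\eta_I\not\le\mu$, and hence $\eta_I\not\le\theta$. Some conflicting pair therefore differs only within that group.

It follows that $\kappa(S)>k$ exactly when there are $k+1$ conflicting pairs whose sets of differing coordinates are pairwise disjoint. Those pairs are an NP certificate for the complement. ∎

## 7 Verification Scope

The two main theorems rely on Facts A–E and on standard results about modular lattices, probability, and quantified Boolean formulas. Barto's theorems and Post's classification are used only to identify the classes by their familiar descriptions. None of the proofs has been machine-checked.

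## 8 Open Problems

Three questions remain.

First, the first two rows give upper bounds for the budget query. Apart from Corollary 6.1, we have not determined the exact complexity of individual languages within those rows.

Second, Theorem 3.2(2) concerns relativizing algorithms. An argument using the internal structure of the utility circuit might still place every modular language in $\mathsf P^{\mathsf{NP}}$.

Third, the windows rely on finite alphabets. Real-valued sensors related by linear inequalities would require a different construction.

## 9 Conclusion

For a fixed finite constraint language, modularity determines whether input selection can be carried out with polynomially many expected solver calls, unless the polynomial hierarchy collapses. Distributivity determines, unconditionally, whether a small table can always stand in for the domain. Between these boundaries, collecting counterexamples can take exponentially long even though a short exact audit record can be computed with an NP oracle.

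Both boundaries depend only on the rules admitting states. A designer can therefore secure the upper bounds when choosing those rules, before the decision circuit exists.
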